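\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}

\title[Gap functions with few quadratic constraints]{Worst-case exponents in error bounds of regularized gap functions with few quadratic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Affine variational inequality, Regularized gap function, Error bound, {\L}ojasiewicz inequality, Quadratic constraints}
\subjclass{90C33, 90C26, 90C20, 14P10}

\begin{document}

\begin{abstract}
We ask how small the H\"older exponent in the local error bound for a regularized gap function can be when the map is affine and the constraint set in $\R^n$ is given by $k$ quadratic constraints satisfying the Mangasarian--Fromovitz condition. If $k=1$ or the set is convex, the exponent is at least $(2n)^{-Ck}$, with $C$ an absolute constant. In contrast, on a nonconvex set defined by two quadratic inequalities it can be at most $2^{1-\lfloor n/2\rfloor}$, even when the map is the gradient of a strongly convex quadratic function. For large $n$ and $5\le k\le\sqrt n$, the worst-case exponent is $n^{-\Theta(kn)}$.
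\end{abstract}

\maketitle

\section{Introduction}

Given a map $F\colon\R^n\to\R^n$ and a nonempty closed set $\Omega\subset\R^n$, the {\em variational inequality} asks for $x\in\Omega$ satisfying
\begin{equation}\label{VI}
\langle F(x),y-x\rangle\ge0\quad\textrm{for all}\quad y\in\Omega.\tag{VI}
\end{equation}
For a parameter $\rho>0$, its {\em regularized gap function} (see \cite{FP,Fuk}) is
$$\psi(x):=\max_{y\in\Omega}\phi(x,y),\qquad \phi(x,y):=\langle F(x),x-y\rangle-\frac\rho2\|x-y\|^2.$$
We have $\psi\ge0$ on $\Omega$. The zero set $Z:=\{x\in\Omega:\psi(x)=0\}$ consists of the points $x$ that are nearest in $\Omega$ to $x-F(x)/\rho$, that is, of the fixed points of the projection method with step $1/\rho$. When $\Omega$ is convex, $Z$ is the solution set of \eqref{VI}. We are interested in the exponents $\alpha>0$ for which, given a compact set $K$, there is $c>0$ such that
\begin{equation}\label{EB}
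c\,\dist(x,Z)\le[\psi(x)]^\alpha\quad\textrm{for all}\quad x\in\Omega\cap K.
\end{equation}

One may take $\alpha=\frac12$ if $\Omega$ is convex and $F$ is strongly monotone, or if $\Omega$ is polyhedral and $F$ is affine \cite{FP}. Dinh and Ph\d{a}m \cite{DP} obtained explicit exponents for arbitrary polynomial data under the Mangasarian--Fromovitz constraint qualification (MFCQ), without assuming that $\Omega$ is convex, and asked for improvements. For data of degree two with $k$ constraints, their theorems give
\begin{equation}\label{DPexp}
1/\alpha=4\cdot9^{\,n(n+3)+k(n+2)-1},\qquad\textrm{and}\qquad 1/\alpha=4\cdot 9^{\,2n+2k-1}\ \textrm{ if $\Omega$ is convex}.
\end{equation}
Related estimates appear in \cite{BM,LMNP}.

Exponential growth of $1/\alpha$ cannot be avoided in general. The classical chain $F(x)=(x_2-x_1^2,\ldots,x_n-x_{n-1}^2,x_n^2)$ (see \cite{Kol}), with $\Omega=\R^n$, forces $1/\alpha\ge2^{n+1}$. However, this example spends one quadratic polynomial on each variable, and problems involving only a few quadratic polynomials usually behave much better. A set defined by $k$ quadratic equations has $n^{O(k)}$ connected components \cite{Bar,GP}. Quadratic programs over an ellipsoid with a fixed number of further quadratic constraints can be solved to high accuracy in polynomial time \cite{Bie}, and so can affine variational inequalities on a ball \cite{APY}. The trust region subproblem has an error bound with exponent $\frac14$ in every dimension \cite{JL}; see also \cite{GTRS}. This suggests that $1/\alpha$ should be polynomial in $n$ when $F$ is affine and the number of quadratic constraints is fixed.

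We show that this is true for one constraint and for convex sets, and false for two nonconvex constraints. Let $F$ be affine and let $\Omega$ be given by $k$ constraints of degree at most two satisfying (MFCQ). Below, $C$ is an absolute constant.
\begin{enumerate}[(a)]
\item One can always take $1/\alpha=(2n)^{Ckn}$. If $k=1$ or $\Omega$ is convex, one can take $1/\alpha=(2n)^{Ck}$ (Theorem~\ref{Upper}). This improves \eqref{DPexp} when $k\log n=o(n)$.
\item For every $n\ge4$ and $\rho>0$ there is an instance with two inequality constraints that forces $1/\alpha\ge2^{\lfloor n/2\rfloor-1}$ (Theorem~\ref{Two}).
\item For $5\le k\le n/18$ and every $\rho>0$ there is an instance with at most $k$ constraints that forces $1/\alpha\ge(n/2k)^{kn/72}$ (Theorems~\ref{Five} and~\ref{Order}).
\end{enumerate}
The lower bounds (b) and (c) are our main results. In both, $\Omega$ is compact, the active constraints have linearly independent gradients, and $F$ is the gradient of a quadratic function whose Hessian is as close to $\rho I$ as we wish. By (a), the example in (b) uses as few constraints as possible. Together, (a) and (c) show that the worst value of $1/\alpha$ is $n^{\Theta(kn)}$ for $5\le k\le\sqrt n$ and large $n$. We know of no earlier superpolynomial lower bound for an affine map and a bounded number of quadratic constraints.

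The source of the difference is that a point can have many separate nearest points on an intersection of two quadrics. A related fact is that an intersection of three real quadrics can have many components \cite{DIK}. Each nearest point imposes one condition on the zeros of $\psi$, and we arrange these conditions into a chain of the classical type.

Section~\ref{S2} collects the known results that we use. Section~\ref{S3} proves (a) through a \L ojasiewicz gradient inequality. Sections~\ref{S4} and~\ref{S5} contain the constructions for (b) and (c).

\section{Preliminaries}\label{S2}

We use the Euclidean norm for vectors and the operator norm for matrices, and $\co A$ is the convex hull of $A$. From now on, $F$ is affine and
$$\Omega:=\{x\in\R^n: g_i(x)\le0,\ i=1,\ldots,r,\ \ h_j(x)=0,\ j=1,\ldots,s\}\ne\emptyset,$$
where $g_i,h_j$ are polynomials of degree at most two and $k:=r+s\ge1$.

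\subsection{The regularized gap function}
Condition (MFCQ) means that at each $x\in\Omega$ the vectors $\nabla h_j(x)$ are linearly independent, and some vector orthogonal to all of them has a negative scalar product with $\nabla g_i(x)$ whenever $g_i(x)=0$. It follows from (LICQ), the linear independence of the gradients of all active constraints at each point of $\Omega$. For $\mu\in\R^k$ put
$$G(x,\mu):=\sum_{i=1}^r\mu_i^2g_i(x)+\sum_{j=1}^s\mu_{r+j}h_j(x),$$
and for $x\in\Omega$ let $N(\Omega,x):=\{\nabla_xG(x,\mu):\mu_ig_i(x)=0,\ i=1,\ldots,r\}$. We write $\Omega(x)$ for the set of maximizers of $\phi(x,\cdot)$ on $\Omega$, and $\partial^\circ$ for the Clarke subdifferential. The {\em gradient inequality} at $\bar x\in\Omega$ states that, for some $c>0$ and all $x\in\Omega$ near $\bar x$,
\begin{equation}\label{GI}
\inf\{\|w\|:w\in\partial^\circ\psi(x)+N(\Omega,x)\}\ge c\,|\psi(x)-\psi(\bar x)|^{1-\alpha}.
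\end{equation}

The next lemma is taken from \cite[Lemmas 3.1, 3.2 and 3.7]{DP} and from the proof of \cite[Theorem 4.1]{DP}, which does not depend on the value of $\alpha$.

\begin{lemma}\label{Known}
Assume \emph{(MFCQ)} and let $0<\alpha<1$.
\begin{enumerate}[\rm(i)]
\item The sets $\Omega(x)$ are nonempty, compact and locally uniformly bounded. The function $\psi$ is locally Lipschitz, and $\partial^\circ\psi(x)=\co\{\nabla_x\phi(x,y):y\in\Omega(x)\}$.
\item If $x$ runs through a bounded subset of $\Omega$, $\mu_ig_i(x)=0$ for all $i$, and $\nabla_xG(x,\mu)$ stays bounded, then $\mu$ stays bounded.
\item If \eqref{GI} holds at $\bar x\in Z$, then \eqref{EB} holds for a small ball $K$ around $\bar x$. If $Z\neq\emptyset$ and \eqref{GI} holds at all points of $Z$, then \eqref{EB} holds for every compact $K$.
\end{enumerate}
\end{lemma}

\begin{definition}
We call $\psi$ {\em flat of order $L\geq 1$} at $\bar x$ if $\bar x$ is an isolated point of $Z$ and there are points $x(t)\in\Omega\setminus\{\bar x\}$ with $x(t)\to\bar x$ and $\psi(x(t))=O(\|x(t)-\bar x\|^L)$ as $t\downarrow0$.
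\end{definition}

In this case $\dist(x(t),Z)=\|x(t)-\bar x\|$ for small $t$. Hence \eqref{EB} fails near $\bar x$ for every $\alpha>1/L$. Under (MFCQ), so does \eqref{GI} for $1/L<\alpha<1$, by Lemma~\ref{Known}(iii).

\subsection{Semialgebraic geometry}
The following facts can be found in \cite{BCR,HP}.

\begin{theorem}\label{SA}
\begin{enumerate}[\rm(i)]
\item For a polynomial $P$ and a point $\bar z$, there are $c>0$ and $\theta\in(\frac12,1)$ such that $\|\nabla P(z)\|\ge c|P(z)-P(\bar z)|^\theta$ near $\bar z$.
\item The restriction of a polynomial to a smooth semialgebraic manifold has finitely many critical values.
\item A semialgebraic function of $\sigma\in\R$ either vanishes for all large $\sigma$, or is asymptotic to $c\sigma^{-\gamma}$ as $\sigma\to+\infty$, with $c\neq0$ and $\gamma\in\mathbb Q$.
\end{enumerate}
\end{theorem}

We also use a special case of effective quantifier elimination \cite[Theorem 14.16]{BPR}. All constants in the $O$-notation for degrees and numbers of polynomials are absolute.

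\begin{theorem}\label{QE}
Let $S\subset\R^2$ be the projection of a subset of $\R^2\times\R^q$ defined by sign conditions on at most four polynomials of degree at most $d\ge2$. Then $S$ is defined by a Boolean combination of sign conditions on $d^{O(q)}$ polynomials of degree $d^{O(q)}$.
\end{theorem}

\section{The \L ojasiewicz gradient inequality for quadratic data}\label{S3}

This section contains the positive results against which our examples are measured.

\begin{theorem}\label{Upper}
There is an absolute constant $C>0$ with the following property. Assume \emph{(MFCQ)}, and put
$$\alpha:=\begin{cases}(2n)^{-Ck}&\textrm{if $k=1$ or $\Omega$ is convex},\\(2n)^{-Ckn}&\textrm{otherwise}.\end{cases}$$
Then \eqref{GI} holds at every $\bar x\in\Omega$. If $Z\ne\emptyset$, then \eqref{EB} holds for every compact set $K$.
\end{theorem}

As in \cite{DP,LMNP}, we apply a gradient inequality to a Lagrangian polynomial. Here that polynomial is quadratic in most of its variables, and the next lemma takes advantage of this. The elimination of the quadratic variables by Cramer's rule follows Grigoriev and Pasechnik \cite{GP}, who build on work of Barvinok. Reading off an exponent from the degree of a plane curve is a standard device; see \cite{BM}.

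\begin{lemma}\label{Partial}
Let $m,p\ge1$, and let $P(z,u)$ be a polynomial on $\R^m\times\R^p$ of total degree at most five and of degree at most two in $z$. Then near each point $(\bar z,\bar u)$ we have
$$\|\nabla P\|\ge c\,|P-P(\bar z,\bar u)|^{1-\alpha}$$
with $c>0$ and $1/\alpha\le(2m)^{O(p)}$.
\end{lemma}

\begin{proof}
We may assume that the point is the origin and that $P$ and $\nabla P$ vanish there. Choose a product $K$ of closed balls in $\R^m$ and $\R^p$, centered at the origin, on which Theorem~\ref{SA}(i) holds. For $a\in\R^m$ and $\sigma\in\R$, let
$$w_a(\sigma):=\max_{(z,u)\in K}\big\{P-\sigma\|\nabla P\|^2+\langle a,z\rangle\big\}.$$
We first show that the graph of $w_0$ lies on an algebraic curve of degree $D\le(2m)^{O(p)}$.

The $p+3$ polynomials $P$, $\|\nabla_zP\|^2$, $\partial_{u_1}P,\ldots,\partial_{u_p}P$, $\|z\|^2$ have degree at most two in $z$. At a maximizer, the optimality condition in $z$ says that $a$ is a linear combination of their $z$-gradients. Denoting the coefficients by $\kappa\in\R^{p+3}$, we get
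\begin{equation}\label{Lin}
A(u,\kappa)z+b(u,\kappa)=a,
\end{equation}
where the entries of the matrix $A$ and the vector $b$ are polynomials of bounded degree in $q:=2p+3$ variables. The vectors $A(u,\kappa)z+b(u,\kappa)$ for which $\operatorname{rank}A(u,\kappa)<m-q$ form a semialgebraic set of dimension at most $q+(m-q-1)<m$. Take $a$ outside this set.

Suppose that $m>q$. At every maximizer, $A(u,\kappa)$ has an invertible submatrix of order $m-q$. By Cramer's rule, \eqref{Lin} expresses $m-q$ coordinates of $z$ in terms of $u$, $\kappa$ and the other $q$ coordinates. Hence there are at most $m^{2q}$ rational maps $\pi$ from $\R^{2q}$ to $\R^m\times\R^p$, each with a common denominator and of degree $O(m)$, whose images contain all maximizers for all $\sigma$. If $m\le q$, the identity map, which has at most $2q$ variables, serves the same purpose.

Thus $w\le w_a(\sigma)$ if and only if, for one of the maps $\pi$, there is a point $\omega$ at which $\pi$ is defined, $\pi(\omega)\in K$, and the maximized function is at least $w$ at $\pi(\omega)$. Clear the denominators and apply Theorem~\ref{QE}. The set $\{(\sigma,w):w\le w_a(\sigma)\}$ is then described by the signs of $(2m)^{O(p)}$ nonzero polynomials of degree $(2m)^{O(p)}$. Their product $\Pi_a$ vanishes on the boundary of this set, hence on the graph of $w_a$, and its degree is at most a number $D\le(2m)^{O(p)}$ independent of $a$. Normalize the coefficient vector of $\Pi_a$ and let $a\to0$. Since $w_a\to w_0$, a subsequence converges to a nonzero polynomial $\Pi$ of degree at most $D$ with $\Pi(\sigma,w_0(\sigma))\equiv0$.

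For $\sigma>0$, the choice of $K$ gives
$$0\le w_0(\sigma)\le\max_{t\ge0}\,(t-\sigma c^2t^{2\theta})=O(\sigma^{-1/(2\theta-1)}).$$
So either $w_0(\sigma)=0$ for large $\sigma$, or $w_0(\sigma)\sim c'\sigma^{-\gamma}$ with $\gamma>1$. In the second case, two distinct monomials of $\Pi$ have the same order along the graph. Therefore $\gamma$ has denominator at most $D$, and $\gamma\ge1+1/D$. In both cases there is $M>0$ such that, for large $\sigma$,
$$P\le\sigma\|\nabla P\|^2+M\sigma^{-1-1/D}\quad\textrm{on }K.$$
At a point where $P$ is positive and small, choose $\sigma:=(2M/P)^{D/(D+1)}$. This gives $\|\nabla P\|^2\ge c''P^{2-1/(D+1)}$. The same argument applies to $-P$, so we may take $1/\alpha=2D+2$.
\end{proof}

\begin{lemma}\label{Cara}
Assume \emph{(MFCQ)}. Every point of $\co\Omega(x)$ is a convex combination of $\nu$ points of $\Omega(x)$, where $\nu=n+1$ in general, $\nu=1$ if $\Omega$ is convex, and $\nu=2$ if $k=1$.
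\end{lemma}

\begin{proof}
The first two cases follow from Carath\'eodory's theorem and from the strict concavity of $\phi(x,\cdot)$. For the third we use the argument of Mor\'e \cite{More}. Let $g$ be the only constraint; we may assume that $H:=\nabla^2g\ne0$. Take $y^0\in\Omega(x)$ with Lagrange multiplier $\mu$, so that $\mu g\le0$ on $\Omega$. If $\mu=0$, then $y^0$ maximizes $\phi(x,\cdot)$ on $\R^n$ and $\Omega(x)=\{y^0\}$. Otherwise $g(y^0)=0$, $\nabla g(y^0)\ne0$, and
$$\phi(x,y)-\mu g(y)=\psi(x)-\tfrac12\langle B(y-y^0),y-y^0\rangle,\qquad B:=\rho I+\mu H.$$
For a dense set of directions, the line through $y^0$ meets $\{g=0\}$ in a second point. Hence $B$ is positive semidefinite. It follows that $\Omega(x)$ is the intersection of the affine space $y^0+\ker B$ with the level set $\{\phi(x,\cdot)=\psi(x)\}$. This level set is a Euclidean sphere, so every point of $\co\Omega(x)$ lies on a chord of $\Omega(x)$.
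\end{proof}

\begin{proof}[Proof of Theorem~\ref{Upper}]
With $\nu$ as in Lemma~\ref{Cara} and $\lambda_\nu:=1-\lambda_1-\cdots-\lambda_{\nu-1}$, consider
$$P:=\sum_{l=1}^\nu\lambda_l\big[\phi(x,y^l)-G(y^l,\mu^l)\big]+G(x,\mu^0).$$
This polynomial has total degree at most five. It has degree at most two in the $n(\nu+1)$ variables $x,y^1,\ldots,y^\nu$, and there are at most $3k\nu$ other variables. Lemma~\ref{Partial} therefore applies with $1/\alpha\le(2n)^{O(k\nu)}$.

Let $x\in\Omega$ and $w\in\partial^\circ\psi(x)+N(\Omega,x)$. Since $\nabla_x\phi(x,y)$ is affine in $y$, Lemmas~\ref{Known}(i) and~\ref{Cara} give
$$w=\sum_{l=1}^\nu\lambda_l\nabla_x\phi(x,y^l)+\nabla_xG(x,\mu^0),$$
with $y^l\in\Omega(x)$, $\lambda_l\ge0$ and $\mu^0_ig_i(x)=0$. By (MFCQ), there are $\mu^l$ with $\nabla_y\phi(x,y^l)=\nabla_yG(y^l,\mu^l)$ and $\mu_i^lg_i(y^l)=0$. At the resulting point, $P=\psi(x)$ and $\nabla_xP=w$, and all other partial derivatives of $P$ vanish.

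If \eqref{GI} failed at $\bar x$, there would be a sequence of such pairs $(x,w)$ with $x\to\bar x$ and $\|w\|/|\psi(x)-\psi(\bar x)|^{1-\alpha}\to0$. By Lemma~\ref{Known}(i) and (ii), the corresponding arguments of $P$ are bounded. A subsequence converges to a point where $P=\psi(\bar x)$, and Lemma~\ref{Partial} fails there, a contradiction. The error bound follows from Lemma~\ref{Known}(iii).
\end{proof}

\section{An exponential lower bound with two constraints}\label{S4}

We now show that the polynomial bound of Theorem~\ref{Upper} is lost as soon as a second nonconvex constraint is allowed.

\begin{theorem}\label{Two}
Let $n\ge4$, $\rho>0$ and $0<\delta<1$. There are a compact set $\Omega=\{g_1\le0,\ g_2\le0\}\subset\R^n$ and a quadratic function $f$ such that:
\begin{enumerate}[\rm(i)]
\item $\Omega$ is the set difference of a closed solid ellipsoid and an open one, and \emph{(LICQ)} holds;
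\item $\|\nabla^2f-\rho I\|\le\delta\rho$, so that $F:=\nabla f$ is strongly monotone;
\item the regularized gap function of $F$ is flat of order $2^{\lfloor n/2\rfloor-1}$ at some point.
\end{enumerate}
\end{theorem}

Put $J:=\lfloor n/2\rfloor-1$. The proof has four steps.
\begin{enumerate}[(1)]
\item Construct $\Omega$ so that the origin has $J+1$ separate families of nearest points.
\item Move the origin slightly, keeping one nearest point near each family.
\item Show that these ties confine the zeros of a gap function, within an affine slice, to a product of $J$ circles.
\item Cut this torus by an affine subspace that meets it with contact of order $2^J$.
\end{enumerate}
The last step rests on the following lemma, which is used again in Section~\ref{S5}.

\begin{lemma}\label{Local}
Let $\Omega$ be compact and satisfy \emph{(LICQ)}. Let $f_0$ be a quadratic function that is nonnegative on $\Omega$ and vanishes at $\bar x\in\Omega$, and let $E$ be an affine subspace through $\bar x$. Put
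\begin{equation}\label{f}
f:=f_0+\frac{\delta\rho}4\dist(\cdot,E)^2,
\end{equation}
and let $\psi_0$ and $\psi$ be the regularized gap functions of $\nabla f_0$ and $\nabla f$. Then:
\begin{enumerate}[\rm(i)]
\item $\|\nabla^2f-\nabla^2f_0\|\le\delta\rho/2$, and $|\psi(x)-\psi_0(x)|=O(\dist(x,E))$ on $\Omega$;
\item every zero $x\in\Omega$ of $\psi$ close enough to $\bar x$ satisfies $x\in E$ and $f_0(x)=\psi_0(x)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\|\nabla f(x)-\nabla f_0(x)\|=\frac{\delta\rho}2\dist(x,E)$ and $\Omega$ is bounded. For (ii), partition $\Omega$ according to the set of active constraints. By (LICQ), the finitely many pieces are smooth semialgebraic manifolds. If $\psi(x)=0$, then $y=x$ maximizes $\phi(x,\cdot)$ on $\Omega$, and $\nabla_y\phi(x,x)=-\nabla f(x)$. So $x$ is a critical point of $f$ on its piece. By Theorem~\ref{SA}(ii), $f$ takes finitely many values on $Z$, and hence $f(x)=f(\bar x)=0$ if $x$ is close to $\bar x$. Both terms of \eqref{f} then vanish, and $\psi_0(x)=0$ by (i).
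\end{proof}

Write points of $\R^n$ as $y=(\tau,y_0,y_1,\ldots,y_J)$, where $\tau\in\R$, $y_1,\ldots,y_J\in\R^2$, and $y_0$ has dimension $n-2J-1\in\{1,2\}$. In each block, $e$ denotes the first unit vector. Put
$$\epsilon:=\frac\delta4,\qquad a_j:=\frac j{2J},\qquad c_j:=\sqrt{1-a_j^2}\qquad(0\le j\le J),$$
so that $\sqrt3/2\le c_j\le1$. Define
$$q_0:=\sum_{j=0}^J\frac{\|y_j\|^2}{c_j^2}-1,\qquad q_1:=\sum_{j=0}^Ja_j\frac{\|y_j\|^2}{c_j^2}-\tau,\qquad q_2:=\sum_{j=0}^Ja_j^2\frac{\|y_j\|^2}{c_j^2}-\tau^2,$$
and $\sigma:=q_0-q_2=\|y\|^2-1$. The two constraints are
$$g_1:=\epsilon(q_0-2q_1)-\sigma,\qquad g_2:=\sigma-\epsilon(q_0-3q_1).$$
They are invariant under orthogonal transformations of each block $y_j$. Note that
\begin{equation}\label{Comb}
g_1+g_2=\epsilon q_1,\qquad 3g_1+2g_2=\epsilon q_0-\sigma.
\end{equation}

\begin{lemma}\label{Set}
The set $\Omega:=\{g_1\le0,\ g_2\le0\}$ satisfies Theorem~\ref{Two}{\rm(i)}. Moreover, $\sigma\ge0$ on $\Omega$, and the zero set of $\sigma$ in $\Omega$ is the disjoint union of the sets
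$$C_i:=\{y:\tau=a_i,\ \|y_i\|=c_i,\ y_j=0\textrm{ for }j\ne i\},\qquad i=0,\ldots,J.$$
\end{lemma}

\begin{proof}
Since $\epsilon<\frac14$, the functions $-g_1$ and $g_2$ are strongly convex, and both equal $\epsilon-1<0$ at the origin. This gives the description of $\Omega$. It also shows that $0\notin\Omega$ and that $\nabla g_i\ne0$ wherever $g_i=0$.

Suppose that $\nabla g_1$ and $\nabla g_2$ are dependent at a point where $g_1=g_2=0$. By \eqref{Comb}, $q_1=0$, so $\tau\ge0$, and the vectors $\nabla(\sigma-\epsilon q_0)$ and $\nabla q_1$ are dependent. Comparing their $\tau$-components gives $\nabla(\sigma-\epsilon q_0)=-2\tau\nabla q_1$. Hence $(c_j^2-\epsilon+2\tau a_j)y_j=0$ for all $j$. So all $y_j$ vanish, and then $\tau=0$. This contradicts $0\notin\Omega$ and proves (LICQ).

Next, let
$$W:=\sum_{j=0}^J(a_j-\tau)^2\frac{\|y_j\|^2}{c_j^2}=q_2-2\tau q_1+\tau^2q_0=(1+\tau^2)q_0-2\tau q_1-\sigma.$$
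Substituting \eqref{Comb}, we obtain the identity
$$(1+\tau^2-\epsilon)\,\sigma=\epsilon W-(3-2\tau+3\tau^2)\,g_1-2(1-\tau+\tau^2)\,g_2.$$
All three polynomials in $\tau$ are positive. Therefore $\sigma\ge0$ on $\Omega$, and equality forces $W=g_1=g_2=0$. Then $q_0=0$ by \eqref{Comb}, and $W=q_0=0$ implies $y\in C_i$ for some $i$. Conversely, $q_0,q_1,q_2$ all vanish on $C_i$.
\end{proof}

\begin{lemma}\label{Ties}
For every small $\eta>0$ there is a point $\bar z=(0,\beta_0e,\ldots,\beta_Je)$, with $\eta/4\le\beta_j\le\eta$, that has nearest points $y^0,\ldots,y^J$ in $\Omega$ such that every block of $y^i$ is a nonnegative multiple of $e$ and $\dist(y^i,C_i)\to0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Choose a radius so small that the closed neighborhoods $U_i$ of $C_i$ in $\Omega$ with this radius are pairwise disjoint. For $\beta\in\R_+^{J+1}$ let
$$\Lambda_\beta(y):=2\sum_{j=0}^J\beta_j\|y_j\|-\sigma(y),\qquad\Phi_i(\beta):=\max_{U_i}\Lambda_\beta.$$
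The functions $\Phi_i$ are continuous. By Lemma~\ref{Set} and compactness, the maximizers in $U_i$ approach $C_i$ as $\beta\to0$. Since $\sigma\geq0$ on $\Omega$ and $\sigma=0$ on $C_i$, we get
$$2c_i\beta_i\le\Phi_i(\beta)\le2c_i\beta_i+o(\|\beta\|).$$
For small $\beta$ we also have $\Lambda_\beta<0$ on $\Omega\setminus\bigcup_iU_i$.

Consider the cube $[\eta/4,\eta]^{J+1}$ with $\eta$ small. We have $\Phi_i<\eta$ on the face $\beta_i=\eta/4$, and $\Phi_i\ge\sqrt3\,\eta>\eta$ on the face $\beta_i=\eta$. By the Poincar\'e--Miranda theorem \cite{Kul}, the cube contains a point $\beta$ with $\Phi_0(\beta)=\cdots=\Phi_J(\beta)=\eta$. By invariance, we can choose a maximizer $y^i\in U_i$ whose blocks are nonnegative multiples of $e$. For $y\in\Omega$,
$$1+\|\bar z\|^2-\|y-\bar z\|^2=2\langle\bar z,y\rangle-\sigma(y)\le\Lambda_\beta(y)\le\eta,$$
with equality throughout at each $y^i$.
\end{proof}

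Put $\bar x:=y^0=(\bar\tau,\bar x_0,\ldots,\bar x_J)$. As $\bar x$ is nearest to $\bar z$, there are multipliers $\lambda_1,\lambda_2\ge0$ with $\lambda_ig_i(\bar x)=0$ such that the affine map
$$z(x):=\tfrac12\nabla(\sigma+\lambda_1g_1+\lambda_2g_2)(x)$$
satisfies $z(\bar x)=\bar z$. As $\eta\to0$, we have $\bar z\to0$ and $\bar x\to x^*:=(0,e,0,\ldots,0)$. By \eqref{Comb},
$$(1-\epsilon)\sigma+3g_1+2g_2=\epsilon q_2,$$
and $\nabla q_2(x^*)=0$. Since $\nabla g_1(x^*)$ and $\nabla g_2(x^*)$ are independent, it follows that $(\lambda_1,\lambda_2)\to(3,2)/(1-\epsilon)$. In particular, both multipliers are positive for small $\eta$. The map $z$ has the form
$$z(x)=(\kappa\tau+\kappa',\ \kappa_0x_0,\ldots,\kappa_Jx_J),\qquad\kappa\to-\frac\epsilon{1-\epsilon},\qquad\kappa_j\to\kappa_j^*:=\frac{\epsilon a_j^2}{(1-\epsilon)c_j^2}.$$
For $j\ge1$ we have $\kappa_j^*>0$. So $\bar x_j=\bar r_je$, where $\bar r_j:=\beta_j/\kappa_j$ lies between two positive constant multiples of $\eta$.

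Now define
$$f_0:=-\frac\rho2(\lambda_1g_1+\lambda_2g_2).$$
Then $f_0\ge0$ on $\Omega$ and $f_0(\bar x)=0$. Also $\nabla f_0(x)=\rho(x-z(x))$, so $\|\nabla^2f_0-\rho I\|\le2\epsilon\rho=\delta\rho/2$ for small $\eta$. The regularized gap function of $\nabla f_0$ is $\psi_0(x)=\max_{y\in\Omega}\phi_0(x,y)$, where
\begin{equation}\label{phi0}
\phi_0(x,y)=\frac\rho2\big(\|x-z(x)\|^2-\|y-z(x)\|^2\big).
\end{equation}
Consider the affine space and the torus
$$E_0:=\{x:\tau=\bar\tau,\ x_0=\bar x_0\},\qquad T:=\{x\in E_0:\|x_j\|=\bar r_j,\ j=1,\ldots,J\}.$$

\begin{lemma}\label{Torus}
Let $\eta$ be small enough. Then $T\subset\Omega$ and $\psi_0=0$ on $T$. Conversely, if $x\in\Omega\cap E_0$ satisfies $f_0(x)=\psi_0(x)=0$ and $\|x_j\|\le2\bar r_j$ for $j=1,\ldots,J$, then $x\in T$.
\end{lemma}

\begin{proof}
By \eqref{phi0} and Lemma~\ref{Ties}, $\psi_0(\bar x)=0$ and $\phi_0(\bar x,y^i)=0$ for all $i$. Rotations of the blocks $x_1,\ldots,x_J$ preserve $\Omega$ and $f_0$ and commute with $z$, so they preserve $\psi_0$. This proves the first assertion.

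For the converse we may assume, by the same invariance, that $x_j=r_je$ with $0\le r_j\le2\bar r_j$. Put $\Delta_j:=r_j-\bar r_j$ and $\Delta:=\max_{1\le j\le J}|\Delta_j|$. For $i=1,\ldots,J$, formula \eqref{phi0} gives
\begin{align*}
0\ \ge\ \frac2\rho\big[\phi_0(x,y^i)-\phi_0(\bar x,y^i)\big]&=\sum_{j=1}^J\big[(1-2\kappa_j)(r_j+\bar r_j)+2\kappa_j\|y^i_j\|\big]\Delta_j\\
&=2\kappa_i^*c_i\Delta_i+o(1)\Delta,
\end{align*}
where $o(1)$ tends to zero with $\eta$, uniformly in $x$. Hence $\Delta_i\le o(1)\Delta$ for all $i$.

On the other hand, $f_0(x)=0$ forces $g_1(x)=g_2(x)=0$. So $q_1(x)=0=q_1(\bar x)$, that is,
$$\sum_{j=1}^J\frac{a_j}{c_j^2}(r_j+\bar r_j)\Delta_j=0.$$
The coefficients are positive, and their ratios are bounded independently of $\eta$. Therefore $-\Delta_i\le o(1)\Delta$ as well. Thus $\Delta\le o(1)\Delta$, and $\Delta=0$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Two}]
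Fix a sufficiently small $\eta$. Write $x_j=\bar r_j(u_j,v_j)$ for $j\ge1$, and let
$$E:=\{x\in E_0: v_{j+1}=1-u_j\ \ (1\le j<J),\ \ u_J=1\}.$$
Then $\bar x\in E$. Define $f$ by \eqref{f}. Assertions (i) and (ii) follow from Lemmas~\ref{Set} and~\ref{Local}(i). By Lemmas~\ref{Local} and~\ref{Torus}, $Z$ coincides with $T\cap E$ near $\bar x$. On $T$ we have $u_j^2+v_j^2=1$. So on $T\cap E$ we obtain successively $v_J=0$, $u_{J-1}=1$, $v_{J-1}=0$, and so on. Hence $T\cap E=\{\bar x\}$, and $\bar x$ is isolated in $Z$.

For $0<t<1$, define $x(t)\in T$ by
$$v_1:=t,\qquad u_j:=\sqrt{1-v_j^2}\quad(1\le j\le J),\qquad v_{j+1}:=1-u_j\quad(1\le j<J).$$
Since $0\le1-u_j\le v_j^2$, we have $x(t)\to\bar x$ as $t\downarrow0$, and $1-u_J\le t^{2^J}$. Replacing $u_J$ by $1$ moves $x(t)$ into $E$, so $\dist(x(t),E)\le\bar r_Jt^{2^J}$. As $\psi_0(x(t))=0$, Lemma~\ref{Local}(i) gives $\psi(x(t))=O(t^{2^J})$. Finally, $\|x(t)-\bar x\|\ge\bar r_1t$, which proves (iii).
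\end{proof}

\section{The worst-case exponent for five or more constraints}\label{S5}

In Section~\ref{S4}, each nearest point doubles the order of flatness. With a few more constraints, each nearest point can multiply it by a power of $n$.

\begin{theorem}\label{Five}
Let $J,\ell,m$ be positive integers and let $n\ge4J+\ell(m+2)+9$. For every $\rho>0$ and $0<\delta<1$, there are a compact set $\Omega\subset\R^n$, defined by $2\ell+3$ quadratic equations satisfying \emph{(LICQ)}, and a quadratic function $f$ with $\|\nabla^2f-\rho I\|\le\delta\rho$, such that the regularized gap function of $\nabla f$ is flat of order $2(m+1)^{\ell J}$ at some point.
\end{theorem}

Put $D:=(m+1)^\ell$. The idea is to let the maximizer $y$ select an index $j$, read two consecutive coordinates $w_j,w_{j+1}$ of $x$, and test whether $w_{j+1}=w_j^D$. The same constraints serve for all $j$.

The coordinates of $y\in\R^n$ are the {\em main variables}
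$$v=(v_1,\ldots,v_J),\qquad\xi,\eta,\eta'\in\R^{\{0,\ldots,J\}},\qquad\zeta=(\zeta_0,\ldots,\zeta_{\ell m}),\qquad u_0,\tau\in\R,$$
the variables $A_i,B_i$ $(0\le i\le\ell)$, and a vector $\theta$ formed by the remaining $n-4J-\ell(m+2)-8\ge1$ coordinates. For any $v\in\R^J$ we set $v_0:=0$, $v_0^+:=0$, $v_J^+:=0$, and $v_j^+:=v_{j+1}$ for $1\le j<J$. We also write $u_i:=\zeta_{(i-1)m}$ for $1\le i\le\ell$.

Consider the system $(S_0)$, which selects and reads,
$$\sum_{j=0}^J\xi_j=1,\quad(u_0-j)\xi_j=0,\quad(u_0-j)\eta_j=v_j-\zeta_0,\quad(u_0-j)\eta_j'=v_j^+-\tau\quad(0\le j\le J),$$
and, for $1\le i\le\ell$, the system $(S_i)$, which computes a power,
$$\zeta_{l+1}=u_i\zeta_l\qquad((i-1)m\le l<im).$$
Together, $(S_1),\ldots,(S_\ell)$ imply $\zeta_{\ell m}=\zeta_0^D$. Each system $(S_i)$, $0\le i\le\ell$, has the form $a_i(y)=u_ib_i(y)$, where $a_i$ and $b_i$ are affine maps of the main variables.

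These systems are too large to be imposed as constraints. Instead, let $M$ be defined by the $2\ell+2$ quadratic equations
$$B_i=\|b_i\|^2,\qquad A_i=u_iB_i-2\langle a_i,b_i\rangle\qquad(0\le i\le\ell).$$
Their gradients are linearly independent, and $M$ is a graph over the main variables and $\theta$. On $M$ we have
\begin{equation}\label{Pen}
\|a_i-u_ib_i\|^2=\|a_i\|^2+u_iA_i.
\end{equation}

For $w\in\R^J$ and $0\le j\le J$, let $y^j(w)\in M$ be the unique solution of $(S_0),\ldots,(S_\ell)$ with
$$v=w,\qquad u_0=j,\qquad\eta_j=\eta'_j=0,\qquad\theta=0.$$
At this point $\zeta_0=w_j$ and $\tau=w_j^+$. So the linear function $R(y):=\tau-\zeta_{\ell m}$ takes the value $w_j^+-w_j^D$ there. Put
$$\mathscr E(w):=\max_{0\le j\le J}|w_j^+-w_j^D|,\qquad\Pi(y,w):=\Big(\|v-w\|^2+\sum_{i=0}^\ell\|a_i(y)-u_ib_i(y)\|^2\Big)^{1/2},$$
and fix $K\ge1$ such that $\|y^j(w)\|^2\le K$ whenever $\|w\|\le1$ and $0\le j\le J$.

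\begin{lemma}\label{Read}
There is $C_0>0$ such that $|R(y)|\le\mathscr E(w)+C_0\Pi(y,w)$ whenever $\|w\|\le1$ and $\|y\|^2\le6K$.
\end{lemma}

\begin{proof}
Write $\Pi:=\Pi(y,w)$. Since $R(y)$ is bounded, we may assume $\Pi\le\frac12$. Each equation of each system holds up to an error of at most $\Pi$. Thus $\sum_j\xi_j\ge\frac12$, and $\xi_j\ge1/(2J+2)$ for some $j$. For this $j$ we get $|u_0-j|=O(\Pi)$. As $y$ is bounded, it follows that $\zeta_0=w_j+O(\Pi)$ and $\tau=w_j^++O(\Pi)$. Induction along $(S_1),\ldots,(S_\ell)$ gives $\zeta_{\ell m}=\zeta_0^D+O(\Pi)$. Hence $R(y)=w_j^+-w_j^D+O(\Pi)$.
\end{proof}

With $\omega:=1/(2C_0^2)$, define the quadratic form
$$Q(y):=\omega R(y)^2-\|v\|^2-\sum_{i=0}^\ell\big(\|a_i(y)-a_i(0)\|^2+u_iA_i\big),$$
which does not involve $\theta$. Choose $\epsilon>0$ with $\epsilon|Q(y)|\le\frac\delta2\|y\|^2$ for all $y$. By Theorem~\ref{SA}(ii), the restriction of $\|y\|^2+\epsilon Q(y)$ to $M$ has a regular value $\varrho\in[2K,3K]$. Let
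$$h(y):=\|y\|^2+\epsilon Q(y)-\varrho,\qquad\Omega:=\{y\in M:h(y)=0\},\qquad f_0:=\frac\rho2h.$$
Then $\Omega$ is defined by $2\ell+3$ quadratic equations, satisfies (LICQ), and lies in the ball $\|y\|^2\le6K$. Moreover, $f_0=0$ on $\Omega$ and $\|\nabla^2f_0-\rho I\|\le\delta\rho/2$.

For $\|w\|\le1$ we have $h(y^j(w))\le\frac32K-\varrho<0$. Increasing the first coordinate $\theta_1$ of $\theta$ to a uniquely determined positive value therefore turns $y^j(w)$ into a point $\hat y^j(w)\in\Omega$, which depends continuously on $w$. Put $x(w):=\hat y^0(w)$ and $\bar x:=x(0)$.

\begin{lemma}\label{Value}
For $\|w\|\le1$, the regularized gap function $\psi_0$ of $\nabla f_0$ satisfies
$$\tfrac12\rho\epsilon\omega\,\mathscr E(w)^2\le\psi_0(x(w))\le\rho\epsilon\omega\,\mathscr E(w)^2.$$
\end{lemma}

\begin{proof}
For $x,y\in\Omega$, Taylor's formula gives
$$0=h(y)-h(x)=\langle\nabla h(x),y-x\rangle+\|y-x\|^2+\epsilon Q(y-x).$$
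Consequently,
$$\langle\nabla f_0(x),x-y\rangle-\frac\rho2\|x-y\|^2=\frac{\rho\epsilon}2Q(y-x).$$
At $x=x(w)$ we have $u_0=0$, $\zeta=0$ and $\tau=0$. Hence $u_i$, $a_i=u_ib_i$, $A_i$ and $R$ all vanish at $x$. By \eqref{Pen},
$$Q(y-x(w))=\omega R(y)^2-\Pi(y,w)^2\quad\textrm{for all}\quad y\in\Omega.$$
By Lemma~\ref{Read} and the choice of $\omega$, this is at most $2\omega\mathscr E(w)^2$. At $y=\hat y^j(w)$ it equals $\omega(w_j^+-w_j^D)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Five}]
The main variables of $y^0(w)$ depend affinely on $w$. Let $E$ be the affine space of points whose main variables are those of some $y^0(w)$, whose coordinates $A_i$ vanish, and whose coordinates of $\theta$ other than $\theta_1$ vanish. The points $x(w)$ lie in $\Omega\cap E$, and every point of $\Omega\cap E$ near $\bar x$ is of this form.

Define $f$ by \eqref{f}, so that $\|\nabla^2f-\rho I\|\le\delta\rho$. By Lemmas~\ref{Local} and~\ref{Value}, the points of $Z$ near $\bar x$ are the points $x(w)$ with $\mathscr E(w)=0$. This condition means that $w_{j+1}=w_j^D$ for $1\le j<J$ and $w_J^D=0$, so it forces $w=0$. Thus $\bar x$ is isolated in $Z$.

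For $w(t):=(t,t^D,\ldots,t^{D^{J-1}})$ we have $\mathscr E(w(t))=t^{D^J}$. Hence $\psi(x(w(t)))=O(t^{2D^J})$, while $\|x(w(t))-\bar x\|\ge t$.
\end{proof}

To compare the two directions, let $\mathscr L(n,k)$ be the infimum of the numbers $L$ such that \eqref{EB} holds with $\alpha=1/L$, on all compact sets, for every instance of the following kind: $F$ is affine, $\rho>0$, the set $\Omega\subset\R^n$ is given by at most $k$ constraints of degree at most two satisfying (MFCQ), and $Z\ne\emptyset$.

\begin{theorem}\label{Order}
There is an absolute constant $C$ such that $\mathscr L(n,1)\le(2n)^C$ and
\begin{align*}
2^{\lfloor n/2\rfloor-1}&\le\mathscr L(n,k)\le(2n)^{Ckn}&&\textrm{for } k\ge2,\ n\ge4,\\
\Big(\frac n{2k}\Big)^{kn/72}&\le\mathscr L(n,k)&&\textrm{for }5\le k\le n/18.
\end{align*}
In particular, $\log\mathscr L(n,k)=\Theta(kn\log n)$, uniformly for $n\ge324$ and $5\le k\le\sqrt n$.
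\end{theorem}

\begin{proof}
The upper bounds and the first lower bound follow from Theorems~\ref{Upper} and~\ref{Two}. For $5\le k\le n/18$, apply Theorem~\ref{Five} with
$$\ell:=\lfloor(k-3)/2\rfloor,\qquad m:=\lfloor n/k\rfloor-2,\qquad J:=\lfloor n/10\rfloor.$$
We have $2\ell+3\le k$ and $\ell(m+2)\le n/2$. Since $n\ge90$, also $4J+9\le n/2$. Moreover, $\ell\ge k/6$, $J\ge n/12$ and $m+1\ge n/(2k)$, which gives the second lower bound. If $n\ge324$ and $k\le\sqrt n$, then $k\le n/18$ and $n/(2k)\ge n^{1/4}$.
\end{proof}

\begin{remark}
By Lemma~\ref{Known}(iii), the same lower bounds apply to the exponent in the gradient inequality \eqref{GI}. They also show that strong monotonicity of $F$, which yields $\alpha=\frac12$ on convex sets, does not prevent exponentially small exponents on nonconvex ones. These are worst-case statements: in both constructions $F$ is chosen for the given $\rho$.
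\end{remark}

\begin{remark}
For $k=2,3,4$, our bounds place $\log\mathscr L(n,k)$ between constant multiples of $n$ and of $n\log n$. We do not know which of the two is the true order. We have made no attempt to optimize the constants $C$ and $72$.
\end{remark}

\end{document}
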